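\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ud}{{\rm d}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\tc}{t_{\rm cycle}}
\begin{document}
\title{Maximal power output of a classical heat engine\\ with Maxwell walls: a sharp, substance-independent limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carnot's bound on efficiency is sharp and holds for every working substance. We prove a bound on power with both properties, for classical particles that exchange heat only at fixed walls obeying Maxwell's reflection law. The number of particles, their interactions and the driving potential are arbitrary. The one limited resource is the \emph{load}, the mean normal force transmitted in heat-exchanging collisions. For periodic states of finite entropy we obtain a Clausius inequality with an explicit dissipation term, and we prove its converse. If the potential is unrestricted and the walls can be switched between thermal contact and insulation, then all heat currents and positive loads that satisfy the inequality are approached by an ideal gas in an exactly periodic state. In particular, for load at most $M$, particle masses at least $m$, and bath temperatures between $T_c$ and $T_h$, the supremum of the power is $M\sqrt{8k_BT_h/\pi m}\;\phi(T_c/T_h)$, where $\phi<1$ is determined by explicit scalar equations. We also determine the maximal power at every efficiency. The inequality extends to solutions of the Boltzmann equation that satisfy the $H$-theorem, and is approached by hard spheres over any finite number of cycles.
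\end{abstract}

\noindent{\bf Keywords:} Finite-time thermodynamics, Kinetic theory, Control of Liouville equations

\section{Introduction}

Classical thermodynamics settles how efficient a heat engine can be. The Clausius inequality $\sum_iQ_i/T_i\le0$, and the Carnot efficiency $\eta_C=1-T_c/T_h$ that follows from it, hold whatever the working substance and cannot be improved. They say nothing about the rate at which work is delivered, since equality requires quasi-static operation.

Results on power have tended to give up either generality or sharpness. The efficiency $\eta_{CA}=1-\sqrt{T_c/T_h}$ of Curzon and Ahlborn \cite{CA} presumes a working substance in internal equilibrium. The kinetic analysis of a gas engine by Izumida and Okuda \cite{IO} makes a similar assumption, and Schmiedl and Seifert \cite{SS} treat an overdamped Brownian particle. The trade-off of Shiraishi, Saito and Tasaki \cite{SST,ShSa} covers general Markovian engines, but its coefficient depends on the state of the engine, and it does not identify the attainable performance. Whitney's bound \cite{Wh} is sharp for non-interacting carriers, and Luo et al.\ \cite{Luo} found that interactions can overcome its classical counterpart.

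Our starting point is the proposal of Fu, Taghvaei, Chen and Georgiou \cite{Fu} to measure power against \emph{force}. For an overdamped ensemble in a Carnot-like cycle, they bounded the power by the largest mean-square control force, divided by the friction coefficient, times $\frac18(T_h/T_c-1)$; see also \cite{Fu2}. They called for a comparison with inertial and Boltzmann models. They also doubted that a bound on power could be as universal as Carnot's, because heat transfer away from equilibrium depends on the substance.

We show that a universal and sharp bound exists when the force is measured where heat enters the engine. We take any classical system of particles of mass at least $m$, with arbitrary interactions and driving, whose heat exchangers are fixed walls obeying Maxwell's law \cite{Max,CIP}. The \emph{load} is the mean normal force transmitted in the collisions that exchange heat. Among cyclic engines with load at most $M$, the supremum of the power is
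\begin{equation}\label{eq:intro}
P_{\max}=M\,\bar v\,\phi(T_c/T_h),\qquad \bar v=\sqrt{\frac{8k_BT_h}{\pi m}}.
\end{equation}
Here $\bar v$ is the mean thermal speed at the hot temperature. The function $\phi$, given in \eqref{eq:cstar}, is asymptotic to $\eta_C^2/16$ for close temperatures and tends to $1$ as $T_c/T_h\to0$. For helium between $300$\,K and $1000$\,K, numerical evaluation gives $\phi\approx0.068$, or about $160$ watts per newton. A pressure $p$ on exchangers of total area $A$ gives a load of at most $pA$, so \eqref{eq:intro} also bounds the power per unit area.

Formula \eqref{eq:intro} follows from a complete description of the attainable heat currents and loads, for any finite number of baths: a single strengthened Clausius inequality is necessary and, up to an arbitrarily small error, sufficient. Sufficiency uses unrestricted potentials and walls that can be insulated at will. It needs only an ideal gas, so interactions do not raise the limit.

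The paper is organized as follows. Section \ref{sec:model} specifies the model and the standing finiteness assumptions. Section \ref{sec:second} bounds dissipation in terms of the impulse delivered to the walls. Section \ref{sec:cycle} constructs cycles that approach this bound. Section \ref{sec:power} contains the main results on power and efficiency, and their counterpart for the Boltzmann equation. Two technical proofs are in the Appendix.

\section{Mechanical models with thermal walls}\label{sec:model}

We use units in which $k_B=m=1$.

\subsection{Particle dynamics}

The working substance consists of $N$ point particles with masses $m_k\ge1$, in a fixed three-dimensional vessel with piecewise smooth boundary. The vessel may be unbounded or have several separate chambers. Away from the wall,
\begin{equation}\label{eq:newton}
\dot x_k=v_k,\qquad m_k\dot v_k=-\nabla_{x_k}U(t,x_1,\dots,x_N),
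\end{equation}
where $U$ is smooth apart from isolated jumps in time. Interactions, molecular bonds and pistons are all represented by $U$.

There are finitely many baths, with temperatures $T_i>0$. A particle that reaches the wall at $(t,x)$ undergoes a \emph{thermal collision} with bath $i$ with a prescribed probability $\alpha_i(t,x)$. With the remaining probability $\alpha_0(t,x)$ it is reflected specularly; where $\alpha_0=1$ the wall is \emph{insulated}. To describe a thermal collision, take the first coordinate axis along the inward normal and use the reduced velocity $u=\sqrt{m_k/T_i}\,v_k$. The particle leaves with a reduced velocity $u^+$ drawn, independently of the past, from
\begin{equation}\label{eq:mu}
\mu(\ud u)=\frac1{2\pi}e^{-|u|^2/2}\,\varpi(\ud u),\qquad \varpi(\ud u)=u_1\,\ud u\quad\text{on }\cV=\{u\in\mR^3:u_1>0\}.
\end{equation}
This is Maxwell's law. We write $u^-\in\cV$ for the mirror image of the incoming reduced velocity.

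\subsection{Heat, load, and the first law}

Over an interval $[0,t_f]$, the heat received from bath $i$ and the associated normal impulse are
\begin{equation}\label{eq:QI}
Q_i=T_i\,\E\sum\frac{|u^+|^2-|u^-|^2}{2},\qquad \cI_i=\E\sum\sqrt{m_kT_i}\,(u_1^++u_1^-).
\end{equation}
The sums run over the thermal collisions with bath $i$, whose expected number is $n_i$. Let $Z_t$ collect all positions and velocities, let $f_t$ be its probability density, and let $S(f)=-\int f\log f$.

The following are \emph{standing assumptions}. Almost surely the motion is defined on $[0,t_f]$ and meets the wall finitely often, one particle at a time, transversally and at smooth points. The quantities $n_i$ and $\E\sum|u^-|^2$ are finite. The states at times $0$ and $t_f$ have densities with finite entropy and finite mean energy.

A \emph{cyclic engine} is such a process in which $U$, the $\alpha_i$ and $f_t$ have period $t_f=\tc$. Its collision rates, heat currents and loads are
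\[
\dot n_i=n_i/\tc,\qquad \dot Q_i=Q_i/\tc,\qquad F_i=\cI_i/\tc .
\]
The mean energy is periodic, so the power output is $P=\sum_i\dot Q_i$. Forces exerted by $U$ or in specular reflections carry no heat and are not counted in the load. Our upper bounds remain valid if they are counted.

\subsection{Summary notation}

For a probability $\nu$ on $\cV$, write $\nu(g)=\int g\,\ud\nu$ and $h(\nu)=-\int\log(\ud\nu/\ud\varpi)\,\ud\nu$, and let $D(\nu\|\mu)$ be the relative entropy. Under $\mu$, the energy $|u|^2/2$ has mean $2$ and variance $2$, and $u_1$ has mean $\kappa=\sqrt{\pi/2}$. We put
\[
q(u)=2-\tfrac12|u|^2,\qquad p(u)=\kappa+u_1,\qquad \bar u=2/\kappa=\sqrt{8/\pi}.
\]
Thus $q(u^-)$ and $p(u^-)$ are the conditional means of the reduced heat and impulse of a collision. Consequently,
\begin{equation}\label{eq:wald}
\E\sum q(u^-)=\frac{Q_i}{T_i},\qquad \E\sum p(u^-)\le\frac{\cI_i}{\sqrt{T_i}},
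\end{equation}
with equality when all masses are $1$. Since $h(\mu)=2+\log2\pi$, every $\nu$ with finite second moment satisfies
\begin{equation}\label{eq:hD}
h(\mu)-h(\nu)=\nu(q)+D(\nu\|\mu).
\end{equation}

\section{The second law, dissipation, and load}\label{sec:second}

The second law states that $\Delta S\ge\sum_iQ_i/T_i$, where $\Delta S=S(f_{t_f})-S(f_0)$. We bound the difference using only what happens at the walls.

\begin{lemma}\label{lem:fluct}
For each bath let $g_i>0$ be a probability density with respect to $\mu$, with $|\log g_i(u)|\le C(1+|u|^2)$. Then
\begin{equation}\label{eq:fluct}
\Delta S-\sum_i\frac{Q_i}{T_i}\ \ge\ \sum_i\E\sum\log g_i(u^-).
\end{equation}
\end{lemma}

\begin{proof}
Give each thermal collision the weight $g_i(u^-)e^{(|u^+|^2-|u^-|^2)/2}$, and let $\Pi$ be the product of the weights along a trajectory. We show that
\begin{equation}\label{eq:ift}
\E\Big[\Pi\,\frac{f_{t_f}(Z_{t_f})}{f_0(Z_0)}\Big]\le1 .
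\end{equation}
Jensen's inequality then gives \eqref{eq:fluct}.

Consider the product of $[0,t_f]$ with phase space. Its \emph{entrance boundary} consists of the states at time $0$ and those in which a particle leaves the wall. Its \emph{exit boundary} consists of the states at time $t_f$ and those in which a particle arrives at the wall. Both carry the flux measure, which is Lebesgue measure on the two time slices and $|v_k\cdot n|$ times surface measure on the wall part, with $n$ the unit normal. The vector field \eqref{eq:newton} is divergence free. Hence the map from an entrance point to the next exit point is injective and preserves flux measure wherever it is defined.

The weighted wall rule also preserves flux measure. Indeed, fix the time, the point of impact and the other particles. Up to a factor common to arrivals and departures, the flux is $\varpi$ in reduced velocities. The weighted flux that bath $i$ sends into $\ud u^+$ is
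\[
\alpha_i\Big(\int g_i(u^-)e^{-|u^-|^2/2}\,\varpi(\ud u^-)\Big)e^{|u^+|^2/2}\mu(\ud u^+)=\alpha_i\,\varpi(\ud u^+),
\]
and specular reflection supplies the remaining fraction $\alpha_0$.

Now start the process from Lebesgue measure $\gamma_0$ at time $0$. Let $\gamma_n$ be the sum of $\gamma_0$ and the weighted distributions of the entrance points that follow the first $n$ encounters with the wall. Then $\gamma_{n+1}$ is $\gamma_0$ plus the image of $\gamma_n$ under the flow and the weighted wall rule. By induction, every $\gamma_n$ is dominated by the flux measure. Letting $n\to\infty$ and flowing to time $t_f$, the weighted distribution of $Z_{t_f}$ is dominated by Lebesgue measure. The left side of \eqref{eq:ift} is therefore at most $\int f_{t_f}=1$.
\end{proof}

To relate heat to impulse we choose the $g_i$ from an exponential family. For $\lambda>-1$, let $\Lambda(\lambda)$ be the unique real number for which
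\begin{equation}\label{eq:nu}
\nu_\lambda=e^{\lambda q-\Lambda(\lambda)p}\,\mu
\end{equation}
is a probability. It exists because the total mass decreases continuously from $\infty$ to $0$ as $\Lambda$ increases. The measure $\nu_\lambda$ is the flux of a drifting Maxwellian. After integration, the defining equation reads
\begin{equation}\label{eq:Lambda}
\kappa\Lambda-\log\chi\Big(\frac{\Lambda}{\sqrt{1+\lambda}}\Big)=2\lambda-2\log(1+\lambda),\qquad \chi(a)=\int_0^\infty s\,e^{-s^2/2-as}\,\ud s .
\end{equation}
The function $\Lambda$ is analytic, and differentiating the normalization gives
\begin{equation}\label{eq:deriv}
\Lambda'=\frac{\nu_\lambda(q)}{\nu_\lambda(p)}<\bar u,\qquad \Lambda''=\frac{\nu_\lambda\big((q-\Lambda'p)^2\big)}{\nu_\lambda(p)}>0 .
\end{equation}
In particular, $\Lambda\ge0$ and $\Lambda(\lambda)=\bar u\lambda^2/4+O(\lambda^3)$ near $0$.

For $a\ge0$, $\chi(a)$ lies between two constant multiples of $(1+a)^{-2}$. So \eqref{eq:Lambda} implies
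\[
\kappa\Lambda=2\lambda-\log(1+\lambda)-2\log\big(\sqrt{1+\lambda}+\Lambda\big)+O(1).
\]
Hence $\Lambda\to\infty$ as $\lambda\to-1$, while $\bar u\lambda-\Lambda$ tends to infinity logarithmically as $\lambda\to\infty$. It follows that $\Lambda'$ maps $(-1,\infty)$ onto $(-\infty,\bar u)$, and that the Legendre transform
\begin{equation}\label{eq:J}
J(j)=\sup_{\lambda>-1}\{\lambda j-\Lambda(\lambda)\}
\end{equation}
is finite exactly for $j<\bar u$. It is convex, positive for $j\neq0$, and equal to $j^2/\bar u+O(j^3)$ near $0$. For $j=\Lambda'(\lambda)$,
\begin{equation}\label{eq:DJ}
J'(j)=\lambda,\qquad D(\nu_\lambda\|\mu)=\nu_\lambda(p)\,J(j).
\end{equation}

\begin{thm}\label{thm:second}
Every process satisfying the standing assumptions obeys
\begin{equation}\label{eq:second}
\Delta S-\sum_i\frac{Q_i}{T_i}\ \ge\ \sum_i\frac{\cI_i}{\sqrt{T_i}}\,J\Big(\frac{Q_i}{\sqrt{T_i}\,\cI_i}\Big),
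\end{equation}
where baths with $\cI_i=0$ are omitted.
\end{thm}

\begin{proof}
Take $g_i=\ud\nu_{\lambda_i}/\ud\mu$ in Lemma \ref{lem:fluct}. By \eqref{eq:wald} and $\Lambda\ge0$,
\begin{equation}\label{eq:linear}
\sum_i\Big[(1+\lambda_i)\frac{Q_i}{T_i}-\Lambda(\lambda_i)\frac{\cI_i}{\sqrt{T_i}}\Big]\le\Delta S\qquad\text{for all }\lambda_i>-1 .
\end{equation}
Take the supremum over each $\lambda_i$.
\end{proof}

For one bath and small $Q/\cI$, the dissipated work is thus at least $Q^2/(\bar u\sqrt T\,\cI)$, to leading order. At fixed load this is inversely proportional to the duration, like the Wasserstein bound for overdamped motion used in \cite{Fu}.

\begin{remark}
For $g_i=1$, inequality \eqref{eq:ift} is a form of the integral fluctuation theorem \cite{Sei}. In kinetic theory, positivity of the entropy production at a wall is the inequality of Darroz\`es and Guiraud \cite{DG}. Bobylev, Grzhibovskis and Heintz \cite{BGH} used drifting Maxwellians as extremals of the half-space entropy flux, in work on evaporation and condensation. The choice \eqref{eq:nu} rests on the same variational principle.
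\end{remark}

\section{Cyclic operation of engines}\label{sec:cycle}

To approach equality in \eqref{eq:second}, a particle emitted with law $\mu$ must return to a wall with law $\nu_\lambda$. Liouville's theorem appears to forbid this for an ideal gas, because the two densities are not rearrangements of each other. We get around the obstruction by compensating each change of velocity volume with a change in the time of arrival.

We work with one particle of unit mass in the octant $(0,\infty)^3$, with phase space $\Gamma=(0,\infty)^3\times\mR^3$. The reference trap and energy are
\[
U_0(x)=\tfrac12(x_1^2+2x_2^2+3x_3^2),\qquad H_0=\tfrac12|v|^2+U_0 .
\]
Let $\Theta_t$ be the flow in this trap when all three faces are insulated. Maps are understood up to null sets.

\subsection{Isothermal transition}

For a time $\pi$, keep $U=U_0$, put the face $x_1=0$ in full contact with bath $i$, and insulate the other faces. We call this a \emph{contact}. The motion along $x_1$ has half-period $\pi$, so the particle hits the thermal face exactly once. Record the time $s\in(0,\pi)$, the place $y\in(0,\infty)^2$, and the mirror image $w\in\cV$ of the incoming velocity, in unreduced units.

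The map $\cA:z\mapsto(s,y,w)$ from the initial state to these data is a bijection. It carries Lebesgue measure to $\ud s\,\ud y\,\varpi(\ud w)$, and $H_0=\frac12|w|^2+U_0(0,y)$. If $w^+$ is the emitted velocity, the final state is $\Theta_\pi\cA^{-1}(s,y,w^+)$. In these coordinates, a contact keeps $(s,y)$ and draws a new $w$.

\subsection{Adiabatic transition}

An \emph{adiabatic stroke} has all faces insulated. It consists of finitely many time intervals, on each of which the potential is the trap plus a standing wave,
\begin{equation}\label{eq:lattice}
U(x)=U_0(x)+a\cos(k_1x_1)\cos(k_2x_2)\cos(k_3x_3).
\end{equation}

Let $\cL=L^1(\Gamma,(1+H_0)\ud z)$. A measure-preserving bijection $\Psi$ of $\Gamma$ with
\begin{equation}\label{eq:growth}
1+H_0\circ\Psi\le C(1+H_0)
\end{equation}
acts boundedly on $\cL$ by $f\mapsto f\circ\Psi^{-1}$. We call $\Psi$ \emph{attainable} if this operator lies in the strong closure of the operators of adiabatic strokes.

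\begin{lemma}\label{lem:adiabatic}
The following measure-preserving bijections are attainable:
\begin{enumerate}
\item[i)] compositions of attainable maps, and limits, locally in measure, of attainable maps that satisfy \eqref{eq:growth} with a common $C$;
\item[ii)] $\Theta_t$, for every $t\in\mR$;
\item[iii)] those that equal the identity outside a bounded set.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:adiabatic}.
\end{proof}

The lemma adapts known ideas to reflecting walls and an energy-weighted norm. Hamiltonian approximation of rearrangements goes back to Katok \cite{Kat}. Its realization by shears and by mechanical potentials is due to Berger and Turaev \cite{BT} and to Kazandjian, Pozzoli and Sigalotti \cite{KPS}.

\subsection{Resetting the state}

Errors would accumulate if approximate strokes were repeated indefinitely. The following \emph{reset} removes them exactly. First, for a time $\pi$, use the harmonic trap with frequencies $(1,2,1)$ and put the face $x_2=0$ in contact with bath $1$. Then, for a time $2\pi$, use frequencies $(1,\frac12,\frac12)$ and put the face $x_1=0$ in contact with that bath. In each stage the other faces are insulated.

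\begin{lemma}\label{lem:reset}
The reset involves four thermal collisions. Given the initial state $z$, its expected heat and impulse are $O(1+H_0(z))$. Its final law does not depend on $z$, and is the Gibbs law at temperature $T_1$ for the second trap.
\end{lemma}

\begin{proof}
Each stage has two thermal collisions, separated by a quarter period of both tangential oscillations. Consider a tangential coordinate $x_j$, of frequency $\omega$. The first collision draws $v_j$ from $N(0,T_1)$. A quarter period later $x_j=|v_j|/\omega$, whatever the earlier position was, and the second collision draws a new velocity. The pair $(x_j,v_j)$ then has its Gibbs law, independently of the other coordinates and of the collision times. The harmonic motion preserves this law.

After the first stage, therefore, the phase of the oscillation along $x_1$ is uniform. The second stage preserves this phase and draws the energy of that oscillation from the exponential law of mean $T_1$. It also puts the other two pairs in their Gibbs laws, independently. This identifies the final law. The bound on heat and impulse holds because all trap energies are comparable to $H_0$ and each collision adds at most $2T_1$ to the mean energy.
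\end{proof}

\subsection{Finite-time cycles with prescribed arrivals}

\begin{proposition}\label{prop:engine}
For each bath let $\nu_i$ be a probability on $\cV$ proportional to $e^{-a_i|u|^2-b_iu_1}\varpi(\ud u)$, with $a_i>0$. Let $r_i>0$ satisfy
\begin{equation}\label{eq:drift}
\sum_ir_i\big(h(\mu)-h(\nu_i)\big)<0 .
\end{equation}
Then, for every $N$, there are cyclic engines of $N$ non-interacting particles of unit mass for which the triples $(\dot n_i,\dot Q_i,F_i)$ are all arbitrarily close to
\[
\big(r_i,\ r_iT_i\,\nu_i(q),\ r_i\sqrt{T_i}\,\nu_i(p)\big).
\]
\end{proposition}

\begin{proof}
Dilating space and time by a factor $\ell$ leaves velocities unchanged. Using $N$ independent particles in the dilated engine multiplies all rates by $N/\ell$. It is therefore enough to obtain the stated values, up to a common factor, with one particle.

\emph{Step 1: the schedule.} By a small change of the $r_i$ and a common factor, we may assume that they are integers, with sum $K$. Choose a $K$-periodic sequence $i_1,i_2,\dots$ in which bath $i$ occurs $r_i$ times per period. Let $\hat\mu_i$ and $\hat\nu_i$ be the images of $\mu$ and $\nu_i$ under $u\mapsto\sqrt{T_i}\,u$. Scaling shifts both entropies equally, so $h(\hat\mu_i)-h(\hat\nu_i)=h(\mu)-h(\nu_i)$.

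Let $B=\{w\in\cV:|w|\le R\}$. Define the probability $\xi_k$ to equal $\hat\mu_{i_k}$ outside $B$ and a constant multiple of $\hat\nu_{i_{k+1}}$ on $B$. As $R\to\infty$, the first two moments and the entropy of $\xi_k$ tend to those of $\hat\nu_{i_{k+1}}$. Fix $R$ so large that the moments are within the desired tolerance and, by \eqref{eq:drift},
\begin{equation}\label{eq:negative}
\sum_{k=1}^K\big(h(\hat\mu_{i_k})-h(\xi_k)\big)<0 .
\end{equation}

\emph{Step 2: the return maps.} Atomless standard measure spaces of equal finite mass are isomorphic \cite{Hal}. So there is a bijection $\tau_k$ of $\cV$, equal to the identity outside $B$, that carries $\hat\mu_{i_k}$ to $\xi_k$. Choose these maps periodically in $k$, and put
\[
\rho_k(w)=\frac{(\ud\xi_k/\ud\varpi)(\tau_kw)}{(\ud\hat\mu_{i_k}/\ud\varpi)(w)} .
\]
The function $\log\rho_k$ is bounded and vanishes outside $B$. By construction, $\tau_k$ carries $\varpi/\rho_k$ to $\varpi$. Hence
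\begin{equation}\label{eq:return}
(s,w)\longmapsto\big(s\,\rho_k(w),\ \tau_kw\big)
\end{equation}
preserves $\ud s\,\varpi(\ud w)$ on $(0,\infty)\times\cV$.

On $(0,\pi)\times\cV$, use \eqref{eq:return} wherever $s\rho_k(w)<\pi$. Call the remaining case an \emph{overflow}. The unused parts of the domain and of the range lie in $(0,\pi)\times B$ and have equal measure; match them by any measure-preserving bijection. Leaving $y$ unchanged, we obtain a measure-preserving bijection $\Phi_k$ of the triples $(s,y,w)$.

This map changes $H_0$ by at most $R^2/2$. It is the limit, as $R'\to\infty$, of the maps that agree with it for $|y|\le R'$ and with the identity elsewhere. By Lemma \ref{lem:adiabatic},
\[
\Psi_k=\cA^{-1}\circ\Phi_k\circ\cA\circ\Theta_{-\pi}
\]
is attainable.

\emph{Step 3: the ideal cycle.} Start from the Gibbs law of Lemma \ref{lem:reset}. Make $L$ contacts with the baths $i_1,\dots,i_L$, applying $\Psi_k$ between contacts $k$ and $k+1$, and finish with a reset. Let $s_k$ be the arrival time within contact $k$, and $w_k$ the velocity emitted there. The $w_k$ are independent, so the variables $X_k=\log\rho_k(w_k)$ are independent and uniformly bounded, with
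\[
\E X_k=h(\hat\mu_{i_k})-h(\xi_k).
\]

Without overflow, $s_{k+1}=s_ke^{X_k}$. With overflow, $s_{k+1}<\pi\le s_ke^{X_k}$. In both cases $s_{k+1}\le s_ke^{X_k}$. An overflow at step $k$ therefore requires $X_1+\dots+X_k\ge0$. By \eqref{eq:negative} and the law of large numbers, its probability tends to $0$ as $k\to\infty$.

The mirrored incoming velocity at contact $k+1$ equals $\tau_kw_k$, which has law $\xi_k$, unless there is an overflow. In that case both velocities lie in $B$. The mean heat and impulse of this contact thus differ by $o(1)$, as $k\to\infty$, from those produced by arrivals with law $\xi_k$.

Since $y$ never changes, the mean of $H_0$ after contact $L$ is bounded independently of $L$. The first contact and the reset therefore contribute $O(1)$. For large $L$, the collision numbers, heats and impulses of the cycle, divided by $L/K$, are within the desired tolerance of the stated values.

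\emph{Step 4: the actual cycle.} Fix such an $L$. Contacts and the maps $\Psi_k$ act boundedly on $\cL$. The expected heat and impulse of a contact or a reset are bounded linear functionals on $\cL$. We may therefore replace $\Psi_1$ by an adiabatic stroke with an arbitrarily small effect on all totals, then do the same for $\Psi_2$, and so on. By Lemma \ref{lem:reset}, the resulting protocol returns exactly to its initial law. It is a cyclic engine with the required performance.
\end{proof}

\begin{remark}
Rescaling an auxiliary coordinate to restore phase volume, as in \eqref{eq:return}, is reminiscent of Nos\'e's thermostat \cite{Nose}. Here the logarithm of the arrival time performs a random walk whose drift is the entropy gained at the walls. The Clausius inequality enters as the condition that this drift be negative.
\end{remark}

\section{Fundamental limits to power}\label{sec:power}

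\subsection{Attainable heat currents and loads}

\begin{thm}\label{thm:clausius}
Every cyclic engine, as defined in Section \ref{sec:model}, satisfies
\begin{equation}\label{eq:clausius}
\sum_i\left[\frac{\dot Q_i}{T_i}+\frac{F_i}{\sqrt{T_i}}\,J\Big(\frac{\dot Q_i}{\sqrt{T_i}\,F_i}\Big)\right]\le0,
\end{equation}
where baths with $F_i=0$ are omitted. Conversely, any numbers $\dot Q_i\in\mR$ and $F_i>0$ that satisfy \eqref{eq:clausius} are limits of the heat currents and loads of cyclic engines made of non-interacting particles of unit mass.
\end{thm}

\begin{proof}
The inequality is Theorem \ref{thm:second} with $\Delta S=0$. For the converse, put $j_i=\dot Q_i/(\sqrt{T_i}F_i)$, which is less than $\bar u$. By \eqref{eq:DJ}, the function $j+J(j)$ is strictly increasing. Lowering $\dot Q_1$ slightly, we may assume that \eqref{eq:clausius} is strict.

Choose $\lambda_i$ with $\Lambda'(\lambda_i)=j_i$, and set $\nu_i=\nu_{\lambda_i}$ and $r_i=F_i/(\sqrt{T_i}\,\nu_i(p))$. By \eqref{eq:deriv}, $r_iT_i\nu_i(q)=\dot Q_i$. By \eqref{eq:hD} and \eqref{eq:DJ}, the left side of \eqref{eq:drift} equals that of \eqref{eq:clausius}. Proposition \ref{prop:engine} applies.
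\end{proof}

\subsection{Maximum power under constrained load}

For an auxiliary temperature $\theta>0$, define the speed
\[
c(T,\theta)=\frac{\theta}{\sqrt T}\,\Lambda\Big(\frac T\theta-1\Big).
\]
It is strictly convex in $\theta$, with minimum $0$ at $\theta=T$. For $T_c<T_h$ there is consequently a unique $\theta_*\in(T_c,T_h)$ at which the hot and cold speeds agree. We set
\begin{equation}\label{eq:cstar}
c_*=c(T_h,\theta_*)=c(T_c,\theta_*),\qquad \phi=\frac{c_*}{\bar u\sqrt{T_h}} .
\end{equation}
By homogeneity, $\phi$ depends only on $T_c/T_h$. We also write $\sigma_i=-\partial_\theta c(T_i,\theta_*)$, so that $\sigma_h>0>\sigma_c$.

\begin{thm}\label{thm:power}
Among cyclic engines with bath temperatures in $[T_c,T_h]$ and total load $\sum_iF_i\le M$, the supremum of the power is
\[
P_{\max}=c_*M .
\]
It is approached by an ideal gas with two baths. Along any sequence of two-bath engines, at $T_h$ and $T_c$, that approaches it, the efficiency $P/\dot Q_h$ tends to
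\begin{equation}\label{eq:eta}
\eta_*=1-\frac{\theta_*+c_*/\sigma_c}{\theta_*+c_*/\sigma_h}.
\end{equation}
Moreover, $0<\phi<1$, and $\phi\to1$ as $T_c/T_h\to0$. As $\eta_C\to0$,
\begin{equation}\label{eq:expansions}
\phi=\frac{\eta_C^2}{16}+O(\eta_C^3),\qquad \eta_*=\eta_{CA}+O(\eta_C^3).
\end{equation}
\end{thm}

\begin{proof}
Take $\lambda_i=T_i/\theta_*-1$ in \eqref{eq:linear}. For a cycle this gives $P\le\sum_ic(T_i,\theta_*)F_i$. The function $T\mapsto\theta_*\Lambda(T/\theta_*-1)-c_*\sqrt T$ is convex and vanishes at $T_c$ and $T_h$. Hence $c(T_i,\theta_*)\le c_*$, and $P\le c_*M$.

For the lower bound use the two extreme baths, with $j_i=\Lambda'(\lambda_i)$. Differentiating $c$ gives
\[
\frac{j_i+J(j_i)}{\sqrt{T_i}}=\sigma_i,\qquad \sqrt{T_i}\,j_i=c_*+\theta_*\sigma_i .
\]
Define positive loads and heat currents by
\begin{equation}\label{eq:point}
F_h+F_c=M,\qquad F_h\sigma_h+F_c\sigma_c=0,\qquad \dot Q_i=F_i(c_*+\theta_*\sigma_i).
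\end{equation}
They satisfy \eqref{eq:clausius} with equality, and give power $c_*M$ and efficiency \eqref{eq:eta}. Theorem \ref{thm:clausius} supplies approximating engines. A dilation close to the identity makes their total load exactly $M$.

Along a maximizing sequence the heat currents are bounded, because $\dot Q_i\le\bar u\sqrt{T_i}M$ and $P\ge0$. Any limit point satisfies \eqref{eq:linear}, written for rates and with right side $0$. It has total load $M$ and gives equality at the $\lambda_i$ above. The derivative in each $\lambda_i$ must then vanish, which forces \eqref{eq:point}. This proves the claim about efficiency.

The properties of $\Lambda$ show that $c(T_h,\theta)<\bar u\sqrt{T_h}$ for $\theta<T_h$, with equality in the limit $\theta\to0$. For fixed $\theta$, $c(T_c,\theta)\to\infty$ as $T_c\to0$. Thus $\theta_*\to0$ and $\phi\to1$.

Finally, put $t_i=\log(T_i/\theta_*)$. For close temperatures, $c(T_i,\theta_*)=\frac14\bar u\sqrt{\theta_*}\,t_i^2(1+O(t_i))$. Equating the two speeds gives $t_h+t_c=O(\eta_C^2)$, while $t_h-t_c=\log(T_h/T_c)$. This proves the first expansion. Also $\theta_*+c_*/\sigma_i=\theta_*e^{\psi(t_i)}$, where $\psi$ is a fixed analytic function with $\psi(t)=t/2+O(t^2)$. Since $t_h^2-t_c^2=O(\eta_C^3)$, we get $\psi(t_h)-\psi(t_c)=\frac12\log(T_h/T_c)+O(\eta_C^3)$, which is the second expansion.
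\end{proof}

Restoring $k_B$ and $m$ gives \eqref{eq:intro}.

\begin{remark}[Instantaneous load]
The supremum is the same if the expected load must be at most $M$ at each instant. In the engines of Section \ref{sec:cycle}, the density is bounded by a Gaussian, by \eqref{eq:prop} below. It is continuous almost everywhere, since smooth flows and dominated partial integration preserve this property. The instantaneous load is therefore a Riemann integrable function of time. Run $n$ copies in separate chambers, shifted by multiples of $\tc/n$. Their total load, divided by $n$, converges uniformly to the mean load, and a dilation restores the constraint.
\end{remark}

\subsection{Power at prescribed efficiency}

\begin{cor}
For $0<\eta<\eta_C$, let $P_{\max}(\eta)$ be the supremum of the power of two-bath cyclic engines with total load at most $M$ and efficiency at least $\eta$. It equals the supremum of $\dot Q_h+\dot Q_c$ under the convex constraints \eqref{eq:clausius}, $F_i>0$, $F_h+F_c\le M$ and $\dot Q_h+\dot Q_c\ge\eta\dot Q_h$. As $\eta\to\eta_C$,
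\[
P_{\max}(\eta)\sim M\bar v\,\frac{T_h/T_c-1}{\big(1+(T_c/T_h)^{1/4}\big)^2}\,(\eta_C-\eta).
\]
\end{cor}

\begin{proof}
At a point with positive power and efficiency $\eta'\ge\eta$, inequality \eqref{eq:clausius} reads
\[
\sum_i\frac{|\dot Q_i|}{T_i}\,\frac{J(j_i)}{|j_i|}\le\frac{\dot Q_h(\eta_C-\eta')}{T_c}.
\]
As $\eta\to\eta_C$, we have $|\dot Q_c|/T_c\sim\dot Q_h/T_h$, and so $j_i\to0$. The expansion of $J$ turns the inequality into
\[
\frac{\dot Q_h}{T_h^2}\Big(\frac{\sqrt{T_h}}{F_h}+\frac{\sqrt{T_c}}{F_c}\Big)\le(1+o(1))\,\frac{\bar u(\eta_C-\eta')}{T_c}.
\]
The best choice is $\eta'=\eta$ and $F_i\propto T_i^{1/4}$. For this choice the same expansion shows that the bound is reached up to a factor $1+o(1)$. This gives the stated asymptotics for the convex problem.

In particular, there are feasible points with positive power that satisfy the load and efficiency constraints strictly. By convexity such points approach the supremum, and Theorem \ref{thm:clausius} approximates them by admissible engines.
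\end{proof}

\subsection{The Curzon--Ahlborn formulas}

A wall that thermalizes $r$ particles per unit time has heat conductance $2r$ towards a gas in equilibrium. With two such walls, the endoreversible model of \cite{CA} gives the maximal power $r(\sqrt{T_h}-\sqrt{T_c})^2$. Over all working substances, its efficiency turns out to be exact and its power too small by a factor of two.

\begin{cor}
Among two-bath cyclic engines with $\dot n_h,\dot n_c\le r$ and unrestricted load, the supremum of the power is $2r(\sqrt{T_h}-\sqrt{T_c})^2$. Along every maximizing sequence the efficiency tends to $\eta_{CA}$.
\end{cor}

\begin{proof}
Lemma \ref{lem:fluct} with $g_i=(1+\lambda_i)^2e^{-\lambda_i|u|^2/2}$ gives
\[
\sum_i\Big[(1+\lambda_i)\frac{\dot Q_i}{T_i}-2\dot n_i\big(\lambda_i-\log(1+\lambda_i)\big)\Big]\le0 .
\]
The choice $1+\lambda_i=T_i/\theta$, with $\theta=\sqrt{T_hT_c}$, is the upper bound. For the lower bound, apply Proposition \ref{prop:engine} with equal rates and with arrivals at both walls Maxwellian at a temperature $\theta'>\theta$. Then $h(\mu)-h(\nu_i)=2\log(T_i/\theta')$, so \eqref{eq:drift} holds. The heat per collision is $2(T_i-\theta')$; let $\theta'\to\theta$.

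A maximizing sequence is bounded, since $\dot Q_i\le2rT_i$. At a limit point, equality and differentiation in $\lambda_i$ give $\dot Q_i=2r(T_i-\theta)$, and hence the efficiency $\eta_{CA}$.
\end{proof}

The appearance of $\eta_{CA}$ parallels Leff's observation for Otto and Joule--Brayton cycles at maximal work \cite{Leff}.

\subsection{The Boltzmann gas}

Consider now the hard-sphere Boltzmann equation \cite{CIP} for a one-particle density,
\begin{equation}\label{eq:boltz}
\partial_tf+v\cdot\nabla_xf-\nabla_xU\cdot\nabla_vf=\mathcal C(f,f).
\end{equation}
Let $f^+$ be the outgoing trace at the wall and $f^-$ the mirrored incoming trace, and let $\beta=\int f^-\ud\varpi$ be the particle flux. Maxwell's law reads
\[
f^+=\alpha_0f^-+\beta\sum_i\alpha_i\,\frac{\ud\hat\mu_i}{\ud\varpi}.
\]
Heats and impulses are given by \eqref{eq:QI}, with thermal collisions occurring at intensity $\alpha_if^-\ud\varpi\,\ud A\,\ud t$. The $H$-theorem, which holds for sufficiently regular and decaying solutions, states that
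\begin{equation}\label{eq:H}
\Delta S\ge\iiint\big(f^-\log f^--f^+\log f^+\big)\,\ud\varpi\,\ud A\,\ud t .
\end{equation}

\begin{proposition}\label{prop:boltz}
i) Every solution of \eqref{eq:boltz} that satisfies \eqref{eq:H}, with finite entropy and absolutely integrable boundary fluxes of mass, energy and entropy, obeys \eqref{eq:second}. If it is periodic, it obeys \eqref{eq:clausius} and the upper bound of Theorem \ref{thm:power}.

ii) Fix the molecular diameter, an integer $n$, and numbers $\dot Q_i$ and $F_i>0$ satisfying \eqref{eq:clausius}. There are periodic protocols, and nonnegative mild solutions over $n$ periods, whose heat currents and loads are arbitrarily close to these numbers. The changes in energy and entropy per particle over the run, and the $L^1$ distance between the normalized initial and final states, can simultaneously be made arbitrarily small.
\end{proposition}

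\begin{proof}
See Appendix \ref{app:boltz}.
\end{proof}

\section{Concluding remarks}

For classical engines with Maxwell walls, the question of power has an answer of the same kind as the question of efficiency. One inequality describes what is attainable, and the working substance enters only through the mass of its lightest particle. The maximal power is a force, times a thermal speed, times a function of the temperature ratio.

As with Carnot's bound, the limit is approached by idealized protocols. Ours use many strokes, switch the thermal contacts freely, and place no restriction on the forces that carry no heat. We have not shown that the bound $P\le c_*pA$ is sharp when the area is prescribed and the pressure is limited at every point. For the Boltzmann gas, sharpness is proved over finite runs that close up approximately, and exactly periodic solutions remain to be constructed. Other gas--surface laws, moving heat exchangers, and a simultaneous constraint on the actuation, as in \cite{Fu}, are natural next problems.

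\appendix

\subsection{Proof of Lemma \ref{lem:adiabatic}}\label{app:adiabatic}

Write $z_j=(x_j,v_j)$. The potentials \eqref{eq:lattice} are even in each $x_j$. Motion with specular reflection is therefore the image of the smooth motion in $\mR^3$ under the identifications $z_j\sim-z_j$, and we use this unfolded picture. Along a trajectory, each $x_j$ solves an equation $\ddot x_j=-b_j(t)x_j$ with bounded $b_j$. Encounters with the faces are thus finite in number and transversal, and edges are met only on a null set.

\emph{Part i).} Composition of bounded operators is separately continuous in the strong topology, so the strong closure of a semigroup is a semigroup. Suppose next that $\Psi_n\to\Psi$ locally in measure, with a common $C$, and let $f$ be bounded with bounded support. Testing against continuous functions shows that $f\circ\Psi_n^{-1}\to f\circ\Psi^{-1}$ weakly in $L^2$. The $L^2$ norms are equal, so the convergence is strong. By \eqref{eq:growth} the supports lie in one bounded set, so the convergence holds in $\cL$. Density and uniform boundedness extend it to all $f\in\cL$.

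\emph{Part ii).} The frequencies $1,\sqrt2,\sqrt3$ are rationally independent. By Kronecker's theorem, the flows $\Theta_t$ with $t\ge0$ are dense in the torus of independent rotations of the three oscillator phases. All these rotations are therefore attainable.

\emph{Part iii).} Apply \eqref{eq:lattice} with amplitude $a/\delta$ for a time $\delta\to0$. The resulting maps change $\sqrt{2H_0}$ by a uniformly bounded amount. They converge to the time-one flow of the Hamiltonian $a\prod_j\cos(k_jx_j)$. Conjugating by rotations, we obtain the flows of
\begin{equation}\label{eq:products}
a\prod_{j=1}^3\cos(\zeta_j\cdot z_j),\qquad a\in\mR,\quad\zeta_j\in\mR^2 .
\end{equation}
The Lie--Trotter formula gives the flows of finite sums of such Hamiltonians. Part i) applies because the approximating products displace points by a uniformly bounded amount.

Let $H\in C_c^\infty(\Gamma)$, extended to be even in each $z_j$. Its Fourier series on a large centered box consists of terms \eqref{eq:products}. Suitable truncations on growing boxes converge to $H$ in $C^2$ on bounded sets, with uniformly bounded gradients. Hence the flow of $H$ is attainable.

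Now take two cubes of a coordinate grid in $\Gamma$ that share a face. Their union is $D\times D'$, where $D$ is a rectangle in one of the planes $z_j$ and $D'$ is a cube in the remaining variables $z'$. Measure $z_j$ from the center of $D$. Let $\varrho$ be the squared gauge of a smooth, centrally symmetric convex body that lies inside $D$ and fills most of it. The planar Hamiltonian flow of $\varrho$ commutes with dilations and with $z_j\mapsto-z_j$. At half its period, $t_0$, it therefore equals $z_j\mapsto-z_j$.

Set $H=b(\varrho(z_j))\,b_1(z')$. Here $b$ is smooth, constant near $0$, of slope $t_0$ on $[\delta,1-\delta]$, and zero on $[1,\infty)$. The cutoff $b_1\in C_c^\infty(D')$ equals $1$ on a slightly smaller cube. The time-one flow of $H$ is the identity outside $D\times D'$ and equals $(z_j,z')\mapsto(-z_j,z')$ on most of $D\times D'$. In the limit we obtain an attainable map that exchanges the two cubes and fixes everything else.

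Such exchanges generate all permutations of the subcubes of a large cube, up to an error of one subcube diameter. By the weak approximation theorem \cite{Hal}, every measure-preserving bijection of a cube is a limit in measure of permutations of dyadic subcubes. Part i) completes the proof.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:boltz}}\label{app:boltz}

\emph{Part i).} At a wall point with $\beta>0$, let $\nu_i$ be the probability $f^-\varpi/\beta$, expressed in the reduced velocity of bath $i$. By convexity of $s\log s$ and \eqref{eq:hD},
\[
\int(f^-\log f^--f^+\log f^+)\,\ud\varpi\ \ge\ \beta\sum_i\alpha_i\big(h(\mu)-h(\nu_i)\big)\ \ge\ \beta\sum_i\alpha_i\,\nu_i(q+\log g_i).
\]
The last step uses $D(\nu_i\|\mu)\ge\nu_i(\log g_i)$. Integration and \eqref{eq:H} give \eqref{eq:fluct}, from which the upper bounds were derived.

\emph{Part ii).} Fix an ideal-gas engine from the proof of Theorem \ref{thm:clausius}. Dilate it by a large factor $\ell$, and multiply the number of particles by $\ell$. This leaves its heat currents and loads unchanged. In the undilated variables, the normalized density of the hard-sphere gas solves \eqref{eq:boltz} with $\mathcal C$ multiplied by a factor $\varepsilon=O(1/\ell)$.

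Let $\|f\|_b=\sup|f|e^{b|z|^2}$, and let $\mathcal U(t,t')$ be the collisionless propagator, including the walls. Choose $b_0\le1/(2\max_iT_i)$ so that the initial Gibbs density has finite $\|\cdot\|_{b_0}$ norm. Between thermal collisions, $1+|z|^2$ changes at a relative rate bounded by a constant $k$. For $b\le b_0$, an incoming trace bounded by $e^{-b|z|^2}$ produces an outgoing trace bounded by $C_be^{-b|z|^2}$. A collisionless path has a bounded number of thermal collisions in $n$ periods. Hence, over this time interval,
\begin{equation}\label{eq:prop}
\|\mathcal U(t,t')f\|_{be^{-k(t-t')}}\le C\|f\|_b ,
\end{equation}
uniformly for $b$ in compact subsets of $(0,b_0]$. The same bound holds for the traces.

Write $\mathcal C=\mathcal C^+-\mathcal C^-$ for the gain and loss terms. Conservation of energy in a collision gives $|\mathcal C^\pm(f,g)|\le C(1+|v|)e^{-b|z|^2}\|f\|_b\|g\|_b$. Therefore, for $b'<b$,
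\begin{equation}\label{eq:coll}
\|\mathcal C^\pm(f,g)\|_{b'}\le C(b-b')^{-1/2}\|f\|_b\|g\|_b .
\end{equation}

We use the standard device of a decreasing weight, $b(t)=b_0e^{-2kt}$. For $b'=b(t)e^{k(t-t')}$, the difference $b(t')-b'$ is at least a constant times $t-t'$. Since $(t-t')^{-1/2}$ is integrable, \eqref{eq:prop} and \eqref{eq:coll} show that, for small $\varepsilon$,
\[
f\longmapsto\mathcal U(t,0)f_0+\varepsilon\int_0^t\mathcal U(t,t')\big[\mathcal C^+(|f|,|f|)-\mathcal C^-(f,|f|)\big](t')\,\ud t'
\]
is a contraction on a ball for the norm $\sup_t\|f(t)\|_{b(t)}$. Here $\mathcal C^-(f,|f|)$ is $f$ times the collision frequency of $|f|$.

The fixed point solves a linear transport equation with absorption and with nonnegative source and initial datum. Following characteristics backward through their finitely many thermal collisions shows that it is nonnegative. It is therefore a mild solution of the Boltzmann equation.

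This solution and its traces differ from the periodic collisionless ones by $O(\varepsilon)$ times a fixed Gaussian. As $\ell\to\infty$, the heats and impulses per particle converge, and so do the normalized final state and its energy. Its entropy converges by dominated convergence.\hfill$\square$

\end{document}
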